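# A Short Proof of the Regret Bound for Combinatorial Rising Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a combinatorial rising bandit, a learner repeatedly plays a set of base arms, each of which improves with use. The main guarantee for this model is the regret bound of Song et al. (2026) for their algorithm CRUCB. Its proof rests on three lemmas imported from the non-combinatorial theory. We give a self-contained proof of about one page, consisting of an elementary lemma about a single arm and two integral comparisons. The published inequality is false exactly as printed: it needs a factor for the scale of the reward, a boundary term for the largest windows, and a slightly larger numerical constant. We prove it with these corrections under the original hypotheses, and show by examples that each correction is necessary. The leading constant of our noise term is the best possible for CRUCB.

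## 1 Introduction

Many online decisions are assembled from reusable parts, such as the edges of a route or the skills in a robot's plan. Combinatorial bandits model the assembly (Chen et al., 2013), and rising bandits model parts that improve with practice (Heidari et al., 2016; Metelli et al., 2022). Song et al. (2026) join the two in the Combinatorial Rising Bandit (CRB) framework. In the notation of Section 2, their main result (Theorem 3) asserts that their algorithm CRUCB satisfies

$$
\mathrm{Reg}(\pi_\varepsilon,T)\le\Big(2+\frac{L\pi^2}{3}\Big)K+\frac{BKT^q}{1-2\varepsilon}\,\Upsilon\Big((1-2\varepsilon)\frac{LT}{K},q\Big)+\frac{3K}{\varepsilon}(2B\sigma T)^{2/3}(6\log 4T)^{1/3}. \tag{1}
$$

Much of the work behind (1) is done elsewhere. The proof cites Metelli et al. (2022) for a two-sided confidence event, for the bias of the estimator, and for summing that bias over the arms.

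We replace these steps with a direct argument. Once the number of pulls of an arm is fixed, its estimate is an affine function of time. The mean of this function is an average of chords of a concave curve, which gives optimism and the bias bound together. Its noise is largest at an endpoint of the time range, so a variance bound controls overestimation. Each pull therefore has a cost bound that does not depend on when the pull occurs, and it remains only to add up these costs. Appendix A compares the proofs and credits the ideas we reuse.

This paper makes two contributions.

- **A short proof.** We prove the corrected form of (1) for all $T$, $q$, $\varepsilon$ and all monotone Lipschitz rewards (Section 4.1). The only external facts are textbook properties of subgaussian variables.
- **Necessity of the corrections.** We show that (1) fails as printed (Section 4.2). For normalized rewards and $\varepsilon\le 1/4$, it suffices to replace $6$ by $8$, and no constant below $7.5$ works.

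## 2 Problem formulation

There are $K$ base arms and a family $\mathcal S\subseteq 2^{[K]}$ of super arms covering $[K]$. Let $L:=\max_{S\in\mathcal S}|S|$. In round $t$ the learner plays $S_t\in\mathcal S$ and observes one outcome from each $i\in S_t$. Let $N_{i,t}$ count the pulls of arm $i$ in the first $t$ rounds.

The $n$-th pull of arm $i$ returns $X_i(n)$. We regard all these variables as drawn in advance. They are independent and $\sigma^2$-subgaussian, with means $\mu_i(n)\in[0,1]$. Write $\boldsymbol\mu(n):=(\mu_i(n))_{i\in[K]}$.

**Assumption 1 (Rising and concave outcomes).** The increments $\gamma_i(n):=\mu_i(n+1)-\mu_i(n)$ are non-negative and non-increasing in $n$.

**Assumption 2 (Monotone Lipschitz reward).** When the current means are $\boldsymbol u$, playing $S$ has expected reward $r(S,\boldsymbol u)$. This function is non-decreasing in $\boldsymbol u$, vanishes at $\boldsymbol 0$, and satisfies $|r(S,\boldsymbol u)-r(S,\boldsymbol u')|\le B\sum_{i\in S}|u_i-u_i'|$.

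These are the hypotheses of (1). CRUCB evaluates $r$ at indices that can leave $[0,1]$, so we read Assumption 2 on $\mathbb R^K$. A reward given only on $[0,1]^K$ can be extended by first projecting each coordinate onto $[0,1]$. We call such a reward *clipped*. Our results cover clipped and unclipped rewards.

The scale of the reward is measured by

$$
r_{\max}:=\max_{S\in\mathcal S} r(S,\boldsymbol\mu(T)),\qquad
C:=\begin{cases}\min\{r_{\max},B\}&\text{if $r$ is clipped,}\\ r_{\max}&\text{otherwise.}\end{cases}
$$

Assumption 2 gives $r_{\max}\le LB$, so $r_{\max}\le LC$ in both cases.

**Regret minimization.** The regret $\mathrm{Reg}(\pi,T)$ is the largest expected total reward of any policy over $T$ rounds, minus that of $\pi$. The cumulative increment of Metelli et al. (2022) is

$$
\Upsilon(M,q):=\sum_{1\le l\le M-1}\ \max_{i\in[K]}\gamma_i(l)^q .
$$

## 3 Method: CRUCB

Fix $\varepsilon\in(0,1/2)$. The policy $\pi_\varepsilon$ of Song et al. (2026) uses its first $2K$ rounds to pull every base arm at least twice. Each later round has two stages.

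**Estimation.** An arm with $n$ pulls before round $t$ uses a window $h=h(n)$ and receives the index

$$
U_i(n,t):=\frac1h\sum_{l=n-h+1}^{n}\Big(X_i(l)+(t-l)\frac{X_i(l)-X_i(l-h)}{h}\Big)+\beta(n,t), \tag{2}
$$

where

$$
\beta(n,t):=\sigma(t-n+h-1)\sqrt{\frac{10\log t^3}{h^3}} .
$$

Song et al. write $h=\varepsilon n$ without specifying the rounding. Formula (2) needs an integer with $1\le h\le n/2$. We take $h(n):=\lceil\varepsilon(n-1)\rceil$, which equals $\lfloor\varepsilon n\rfloor$ or $\lceil\varepsilon n\rceil$ and meets this requirement for every $n\ge2$. With $\rho:=1-2\varepsilon$, it satisfies

$$
h\ge\varepsilon(n-1),\qquad n-2h+1\ge\rho(n-1). \tag{3}
$$

Other roundings are treated in Remark 1.

**Solver.** The policy plays a super arm maximizing $r(S,\boldsymbol u)$, where $u_i=U_i(N_{i,t-1},t)$. Ties are broken arbitrarily.

## 4 Regret analysis

### 4.1 Regret upper bound of CRUCB

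**Theorem 1.** *Let Assumptions 1 and 2 hold. For all $T\ge1$, $q\in[0,1]$ and $\varepsilon\in(0,1/2)$, with $\kappa:=\sqrt{30\log T}+\sqrt2$,*

$$
\mathrm{Reg}(\pi_\varepsilon,T)\le
\underbrace{\Big(3L+\frac{4\varepsilon}{1-2\varepsilon}\Big)CK+\frac{C^{1-q}K(BT)^q}{1-2\varepsilon}\,\Upsilon\Big((1-2\varepsilon)\frac{LT}{K},q\Big)}_{(i)}
+\underbrace{\frac{3K}{\varepsilon}\,C^{1/3}(\kappa B\sigma T)^{2/3}}_{(ii)} .
$$

Term $(i)$ pays for initialization and for extrapolating curves that are still rising. Term $(ii)$ pays for noise. Multiplying $r$ by a positive constant multiplies both sides by that constant, a property that (1) lacks. Appendix B.1 contains the proof.

The proof of (1) truncates each arm's contribution at one, and thus implicitly normalizes the reward. Under such a normalization, Theorem 1 takes the published form.

**Corollary 1.** *Suppose also that $C\le\min\{1,B\}$. This holds if $r$ is clipped and $B\le1$, and it holds if expected rewards lie in $[0,1]$ and $B\ge1$. Then*

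$$
\mathrm{Reg}(\pi_\varepsilon,T)\le\Big(3L+\frac{4\varepsilon}{1-2\varepsilon}\Big)K+\frac{BKT^q}{1-2\varepsilon}\,\Upsilon\Big((1-2\varepsilon)\frac{LT}{K},q\Big)+\frac{3K}{\varepsilon}(2B\sigma T)^{2/3}(8\log 4T)^{1/3}.
$$

*For $\varepsilon\le1/4$, the first term is at most $(2+L\pi^2/3)K$.*

Indeed, $C^{1-q}B^q\le B$, and Cauchy–Schwarz gives $\kappa^2\le32(\log T+1)\le32\log4T$.

### 4.2 Regret lower bounds for CRUCB

Theorem 1 differs from (1) in its numerical constant, its powers of $C$, and the term $4\varepsilon/(1-2\varepsilon)$. The next result shows that all three differences are forced. Write $M:=\rho LT/K$.

**Theorem 2.** *The following hold for every tie-breaking rule, on instances satisfying Assumptions 1 and 2 with $B=1$.*

**(a)** *Fix $\sigma,\delta>0$, $\varepsilon\in(0,1/2)$ and an integer $C\ge1$. There is a $K$ such that, for every large $T$, some stationary instance with $K$ arms and scale $C$ has*

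$$
\mathrm{Reg}(\pi_\varepsilon,T)\ge(1-\delta)\frac{3K}{\varepsilon}\,C^{1/3}(\sigma T)^{2/3}(30\log T)^{1/3}.
$$

*When $C=1$, the reward may be clipped or unclipped.*

**(b)** *Fix $L\ge2$ and $\varepsilon\in(0,1/2)$. There are instances with $\sigma=0$, $K=2L$, $C=L$ and arbitrarily large regret such that $\mathrm{Reg}(\pi_\varepsilon,T)\ge\frac18C^{1-q}KT^q\,\Upsilon(M,q)$ for all $q\in(0,1]$.*

**(c)** *For $\varepsilon$ arbitrarily close to $1/2$, there are instances with $\sigma=0$, $K=2$, $L=C=1$ and $\Upsilon(M,q)=0$ such that $\mathrm{Reg}(\pi_\varepsilon,T)\ge\varepsilon/(1-2\varepsilon)$.*

Part (a) matches term $(ii)$ asymptotically, including its constant. On these instances, (1) with $q=1$ would give $24\log T$ in place of $30\log T$. Thus (1) fails even when $B=C=1$, and its constant $6$ must be raised to at least $7.5$. Part (b) shows that the factor $C^{1-q}$ is needed. Part (c) shows that the additive term must grow as $\varepsilon\to1/2$.

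The examples are in Appendix B.2. They play no role in the proof of Theorem 1.

## 5 Conclusion

The regret bound for CRUCB follows from bounding the cost of each pull and integrating. The combinatorial structure enters only through the monotone Lipschitz reward and the limit of $L$ pulls per round. The same argument identifies the exact worst-case constant in the noise term of CRUCB. This sharpness concerns one algorithm, and we make no claim about the minimax regret of CRB.

## References

- W. Chen, Y. Wang, and Y. Yuan. Combinatorial multi-armed bandit: General framework and applications. *ICML*, 2013.
- M. Fiandri, A. M. Metelli, and F. Trovò. Rising rested bandits: Lower bounds and efficient algorithms. arXiv:2411.14446, 2024.
- H. Heidari, M. Kearns, and A. Roth. Tight policy regret bounds for improving and decaying bandits. *IJCAI*, 2016.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
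- A. M. Metelli, F. Trovò, M. Pirola, and M. Restelli. Stochastic rising bandits. *ICML*, 2022. arXiv:2212.03798.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 2014.
- S. Song, Y. Yoon, S. Wang, W. Chen, and J. Ok. Combinatorial rising bandits. *ICLR*, 2026. arXiv:2412.00798.
- Q. Wang and W. Chen. Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*, 2017.

## Appendix A. Comparison with existing rising bandit analyses

The closest proofs are those of Song et al. (2026) and, for $L=1$, of Metelli et al. (2022) and Fiandri et al. (2024). We keep their use of optimism and borrow several other ideas.

- Linear extrapolation of a concave curve appears in Heidari et al. (2016).
- Metelli et al. (2022) introduced the index (2) as an average of such extrapolations. The calibration of its bonus and the use of $\min\{1,x\}\le x^q$ are also theirs.
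- Reducing super arms to base arms, and charging regret to individual pulls, are standard in combinatorial bandits (Chen et al., 2013; Wang and Chen, 2017).
- Drawing outcomes in advance is a textbook device (Lattimore and Szepesvári, 2020). Bounding index errors in expectation is familiar from, for example, Russo and Van Roy (2014).

The simplification lies in the three steps that Song et al. import.

| Step | Song et al. (2026) | This paper |
|---|---|---|
| Noise | A cited two-sided concentration lemma at random pull counts | A one-sided tail bound for a fixed independent sum, and a variance bound at two endpoints |
| Bias | Lemma A.3 of Metelli et al. | One slope bound shared by all chords |
| Sum over arms | Reindexing, then Lemma C.2 of Metelli et al. | Jensen's inequality for one integral |

A two-sided confidence event also charges the bonus twice. The endpoint argument charges it once, which is why it gives the sharp constant.

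## Appendix B. Proof of theorems

### B.1 Proof of Theorem 1

A centered variable $Z$ is $v$-subgaussian if $\mathbb E e^{\lambda Z}\le e^{\lambda^2v/2}$ for all real $\lambda$. Then $\mathbb EZ^2\le v$, and $\mathbb P(Z<-\sqrt{2vs})\le e^{-s}$ for $s>0$. The parameters $v$ add over independent sums (Lattimore and Szepesvári, 2020, Chapter 5). Writing $z^+:=\max\{z,0\}$, we also have $\mathbb EZ^+=\frac12\mathbb E|Z|\le\frac12\sqrt v$.

**Lemma 1.** *Fix an arm $i$ and $2\le n<T$, and let $h=h(n)$. There is a random variable $W_i(n)\ge0$ with $\mathbb EW_i(n)\le\kappa\sigma Th^{-3/2}$ such that, for all $n<t\le T$,*

$$
\mathbb P\big(U_i(n,t)<\mu_i(t)\big)\le t^{-3}
\qquad\text{and}\qquad
U_i(n,t)\le\mu_i(n)+T\gamma_i(n-2h+1)+W_i(n).
$$

*Proof.* Write $U_i(n,t)=m(t)+Z(t)+\beta(n,t)$, where $m(t)$ is the mean of the average in (2) and $Z(t)$ is its centered part.

The $l$-th term of $m(t)$ is the value at $t$ of the line through the graph of $\mu_i$ at $l-h$ and $l$. By concavity, this line lies above $\mu_i$ to the right of $l$, and its slope is at most $\gamma_i(n-2h+1)$. Its value at $l$ is at most $\mu_i(n)$. Averaging over $l$ gives

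$$
\mu_i(t)\le m(t)\le\mu_i(n)+T\gamma_i(n-2h+1). \tag{4}
$$

The noise $Z(t)$ combines $2h$ distinct centered outcomes, with weights $(t-l+h)/h^2$ and $-(t-l)/h^2$. Put $d:=t-n+h-1\ge h$. Then $t-l\le d$ and $d+h\le\min\{2d,T\}$. Hence $Z(t)$ is $v$-subgaussian with

$$
v=\sigma^2\min\{5d^2,\,2T^2\}/h^3 .
$$

Since $\beta(n,t)\ge\sqrt{2v\log t^3}$, the tail bound and (4) give the first claim.

Because $Z$ is affine in $t$, and $d\le T$,

$$
Z(t)+\beta(n,t)\le W_i(n):=Z(n+1)^++Z(T)^++\sigma T\sqrt{30\log T}\;h^{-3/2}.
$$

Each of the first two terms has mean at most $\frac{\sqrt2}{2}\sigma Th^{-3/2}$. Together with (4), this gives the remaining claims. ∎

*Proof of Theorem 1.* Let $\boldsymbol x_t:=(\mu_i(N_{i,t}))_{i\in S_t}$ be the means of the outcomes observed in round $t$. No policy pulls an arm more than $t$ times in $t$ rounds. By monotonicity,

$$
\mathrm{Reg}(\pi_\varepsilon,T)\le\mathbb E\sum_{t\le T}\Delta_t,\qquad
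\Delta_t:=\max_S r(S,\boldsymbol\mu(t))-r(S_t,\boldsymbol x_t)\in[0,r_{\max}].
$$

As $r_{\max}\le LC$, this settles the case $T\le2K$. Assume $T>2K$.

**Charging the pulls.** Discard the first $2K$ rounds, and every later round $t$ in which $U_i(n,t)<\mu_i(t)$ for some $i$ and some $2\le n<t$. By Lemma 1, the expected number of discarded rounds is at most $2K+\sum_{t>2K}Kt^{-2}\le3K$. They contribute at most $3LCK$.

In any other round, the index vector $\boldsymbol u$ dominates $\boldsymbol\mu(t)$, and $S_t$ maximizes $r(\cdot,\boldsymbol u)$. Assumption 2 gives

$$
\Delta_t\le r(S_t,\boldsymbol u)-r(S_t,\boldsymbol x_t)\le\sum_{i\in S_t}B(u_i-x_{t,i})^+ .
$$

The resulting bound on $\Delta_t$ survives capping each summand at $C$. If $C=r_{\max}$, this is because $\Delta_t\le C$. Otherwise $C=B$ and $r$ is clipped, so we may replace $u_i$ by $\min\{u_i,1\}$.

By Lemma 1 and (3), the $(n+1)$-st pull of arm $i$ is therefore charged at most

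$$
\psi\big(\rho(n-1)\big)+\min\{C,BW_i(n)\},\qquad\text{where}\quad
\psi(x):=\min\Big\{C,\;BT\max_j\gamma_j(\lceil x\rceil)\Big\}. \tag{5}
$$

We sum the two parts of (5) over all $i$ and $2\le n<N_{i,T}$.

**Summing the bias.** The function $\psi$ is non-negative and non-increasing, so its integral is non-decreasing and concave in the upper limit. Since $\sum_iN_{i,T}\le LT$, Jensen's inequality gives

$$
\sum_{i}\sum_{k=1}^{N_{i,T}-2}\psi(\rho k)\le\frac1\rho\sum_i\int_0^{\rho(N_{i,T}-2)}\psi(x)\,dx\le\frac K\rho\int_0^{M-2\rho}\psi(x)\,dx, \tag{6}
$$

where $M=\rho LT/K$. On $(l-1,l]$ with $1\le l\le M-1$, use $\psi\le C^{1-q}(BT)^q\max_j\gamma_j(l)^q$. The rest of the range has length at most $2-2\rho=4\varepsilon$, and there $\psi\le C$. So (6) is at most

$$
\frac K\rho\Big(C^{1-q}(BT)^q\,\Upsilon(M,q)+4\varepsilon C\Big).
$$

Adding the discarded rounds gives term $(i)$.

**Summing the noise.** Extend the sum to all $2\le n<T$ and use $\mathbb E\min\{C,Y\}\le\min\{C,\mathbb EY\}$. Put $a:=\kappa B\sigma T$. By Lemma 1 and (3), the expected total is at most

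$$
K\sum_{k\ge1}\min\{C,a(\varepsilon k)^{-3/2}\}\le\frac K\varepsilon\int_0^\infty\min\{C,ax^{-3/2}\}\,dx=\frac{3K}{\varepsilon}\,C^{1/3}a^{2/3}.
$$

This is term $(ii)$. ∎

**Remark 1 (Other roundings).** Let $h(n)$ be any integer with $1\le h\le n/2$ and $|h-\varepsilon n|\le1$. Lemma 1 is unchanged, and each inequality in (3) loses at most $1$. Both integrands then shift right by one unit, with value $C$ on $(0,1]$. The bound increases by at most $CK(1/\varepsilon+1/\rho)$.

### B.2 Proof of Theorem 2

All outcomes below are deterministic, and hence $\sigma^2$-subgaussian for every $\sigma$.

**Part (a).** Take a set $G$ of $2C$ arms with outcome $1/2$. Add $k$ probe arms $p_1,\dots,p_k$ and $m$ label arms $\ell_1,\dots,\ell_m$, all with outcome $0$. The super arms are $G$ and $S_{ij}:=G\cup\{p_i,\ell_j\}$.

Every round pulls all of $G$. In round $t>2K$, the indices of $G$ therefore sum to

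$$
s_t=C+2C\sigma\sqrt{30\log t/h(t-1)} .
$$

Let $t_0:=T-\lfloor T^{3/4}\rfloor$. The quantity $(s_t-C)^2$ is a constant multiple of $(1+O(1/t))(\log t)/t$. For large $T$ we can thus choose

$$
\max_{t\ge t_0+\sqrt T}s_t<\theta_1<\dots<\theta_m<\min_{2K<t\le t_0}s_t ,
$$

and these numbers satisfy $C<\theta_j=C+o(1)$. Define

$$
r(G,\boldsymbol u):=\sum_{g\in G}u_g,\qquad
r(S_{ij},\boldsymbol u):=\min\Big\{\theta_j,\ \Big(1-\frac jm\Big)\sum_{g\in G}u_g+u_{p_i}\Big\}.
$$

Assumption 2 holds with $B=1$, and $r_{\max}=C$. Always playing $G$ is optimal, and a play of $S_{ij}$ loses $Cj/m$.

CRUCB plays $G$ in rounds $2K<t\le t_0$. Consider round $t_0+\tau$ with $\sqrt T\le\tau\le T^{3/4}$. Some probe $p_i$ has at most $2K+\tau/k$ pulls. Uniformly in $\tau$, its index satisfies

$$
u_{p_i}\ge(1-o(1))\,C\,(A/\tau)^{3/2},\qquad A:=\frac k\varepsilon\Big(\frac{\sigma T\sqrt{30\log T}}{C}\Big)^{2/3}.
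$$

Whenever $u_{p_i}\ge Cj/m+\theta_m-C$, the Solver assigns $S_{ij}$ the value $\theta_j$. This strictly exceeds the values of $G$ and of all super arms with smaller labels, so the label played is at least $j$. The round therefore loses at least $\min\{C,u_{p_i}\}-C/m-o(1)$.

All losses are non-negative, and $\sqrt T\ll A\ll T^{3/4}$. Summing over $\sqrt T\le\tau\le m^{2/3}A$ gives

$$
\mathrm{Reg}(\pi_\varepsilon,T)\ge CA\Big(\int_0^{m^{2/3}}\Big(\min\{1,x^{-3/2}\}-\frac1m\Big)dx-o(1)\Big)=\big(3-3m^{-1/3}-o(1)\big)CA .
$$

Choose $m$ large, and then $k$ so large that $k/K$ is close to $1$. This proves the bound. For $C=1$, clipping replaces $s_t$ by $\min\{s_t,2\}$ and $u_{p_i}$ by $\min\{u_{p_i},1\}$, which leaves the loss estimate unchanged.

**Parts (b) and (c).** Let $\sigma=0$, $m\ge4$, $T=2Lm$, and $r(S,\boldsymbol u)=\sum_{i\in S}u_i$, unclipped. One super arm $G$ consists of $L$ arms with outcome $1$. The other super arms are $L$ further arms, each played alone, with $\mu_i(n)=\min\{n/m,1\}$. Thus $K=2L$ and $C=L$, and always playing $G$ is optimal.

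A singleton with at most $m$ pulls has index $t/m$, while $G$ has value $L$. After round $Lm$, CRUCB can therefore play $G$ only if every singleton has more than $m$ pulls. Whether or not this happens, singletons are played at least $Lm$ times by round $T$.

For (b), each such play loses at least $L-1$, so the regret is at least $L^2m/2$. On the other hand, $\Upsilon(M,q)\le m^{1-q}$ for $q>0$. Hence $C^{1-q}KT^q\,\Upsilon(M,q)\le4L^2m$, as required.

For (c), take $L=1$ and $1-2\varepsilon=1/m$. Then $M=1$, so $\Upsilon(M,q)=0$. The first $m$ pulls of the rising arm lose

$$
\sum_{n=1}^m\Big(1-\frac nm\Big)=\frac{m-1}{2}=\frac{\varepsilon}{1-2\varepsilon}. \qquad ∎
$$
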